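# Mass mismatch restores the scale fragility of linear high-order consensus on directed rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ integrators of order $n\ge2$ whose masses differ slightly. All agents run the same local, linear, time-invariant law, which uses relative measurements and does not depend on $N$. The law may have internal states and communicate them along the edges. We only exclude laws that leave a pole at the origin in every Fourier mode. We prove that on directed rings no such law tolerates a fixed mass mismatch. If it is stable for every common mass near the nominal one, then i.i.d. bounded masses with nominal mean and any positive variance destabilize the ring with probability tending to one. The worst-case tolerance is $o(N^{-1/2})$, and it is $O(N^{-2/3})$ for infinitely many $N$. Serial consensus with golden-ratio gains tolerates $cN^{-2/3}$ for all $N$, so this exponent is optimal. For laws that do not exchange internal states, we also find the exact number of hops needed for scalable and for robust consensus, on both directed and undirected graphs.

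## I. Introduction

A distributed controller is useful at scale only if agents can be added without retuning it. Conventional consensus lacks this property. Tegling, Bamieh and Sandberg [2] showed that it loses stability at order $n\ge3$ when the algebraic connectivity vanishes, and already at $n=2$ on large directed rings.

Hansson and Tegling [1] addressed this *scale fragility* with serial consensus, the closed loop $\prod_{k=1}^n(sI+L_k)X=U_{\rm ref}$. It uses $n$ hops of relative feedback and achieves consensus whenever each graph has a spanning tree. Later work gave size-independent transient bounds [3] and nonlinear and time-varying versions [4].

The factorization presumes that each agent knows its mass, or equivalently its actuator gain. The robustness theorems of [1] remove this presumption for symmetric Laplacians. This leaves two questions. Can some design be scalably robust on directed graphs? Are $n$ hops necessary?

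We answer both for fixed linear laws that treat the agents of a ring alike. The first answer is no. For an illustration, take the second-order serial consensus

$$\operatorname{diag}(m_i)\,\ddot x=-3L\dot x-2L^2x. \tag{1}$$

It achieves consensus on every graph with a spanning tree if all masses are $0.99$, and also if all are $1.01$. If each agent of a directed ring draws one of these masses by a fair coin, the system is unstable with probability tending to one. We prove that additional hops, observers, integrators and communication along the ring cannot remove this sensitivity. We also find the optimal rate at which the tolerance decays, and deduce exponential string instability for platoons. The second question is answered by the table in Theorem 9.

The limitations in [5], [6] concern the response to disturbances, and [5] treats controllers with one internal state. Here stability itself is lost, for any number of states. Earlier studies of heterogeneity point in another direction. It has little effect on the stability margin of the bidirectional strings in [7], and the instability in [8] comes from drivers who are unstable on their own.

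Several tools are borrowed. Signal velocities in formations appear in [9], and Lemma 1 is a standard argument for hyperbolic polynomials [10]. Instability through the coupling of waves of opposite energy, or Krein signature, is classical [11]. Lemma 6 uses the idea behind the scalings for real uncertainty in [12], and Theorem 5 uses Ingster's second-moment argument [13]. Our starting point is that directed relative feedback forces two waves of opposite signature, unless a small common mass error already destabilizes the ring.

Section II sets up the model. Section III contains the main results, Section IV gives examples, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Setup

### A. Network model and definitions

Fix $n\ge2$. The agents obey

$$m_ix_i^{(n)}=u_i,\qquad m_i=1+\delta_i>0,\qquad \Delta=\operatorname{diag}(\delta_i).$$

They achieve *consensus* if $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$ and all $k<n$. A closed loop is *unstable* if it has a pole in the open right half plane (RHP). When $\Delta$ is dynamic, consensus is meant as in [1], that is, for every input $U_{\rm ref}\in\mathcal{RH}_\infty$.

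Let $(Zx)_i=x_{i-1}$, with indices modulo $N$. The directed ring has Laplacian $I-Z$. On the Fourier mode $\theta=2\pi\ell/N$, the shift $Z$ acts as $z=e^{-\mathbf i\theta}$. The symbol $\|\cdot\|$ denotes the spectral norm. Constants may depend on the controller, but never on $N$.

### B. Control structure

Write $\mathbf x=(x,\dot x,\dots,x^{(n-1)})$. On rings we consider all controllers

$$\dot\eta=F(Z)\eta+G(Z)\mathbf x,\qquad u=H(Z)\eta+J(Z)\mathbf x,\qquad G(1)=0,\quad J(1)=0. \tag{2}$$

Each $\eta_i$ has any fixed finite dimension, and the last two conditions express relative measurements. The controller is *directed* if $F,G,H,J$ are real matrix polynomials. On the undirected ring, Laurent polynomials are allowed. In both cases they are independent of $N$.

Let $u=-K(s,z)x$ be the transfer function of (2), and put

$$d(s,z)=\det(sI-F(z)),\qquad p=(s^n+K)\,d,\qquad S=\frac{s^nd}{p}.$$

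Then $p$ is the nominal characteristic polynomial of the mode $z$. It is monic in $s$, and $S(s,1)=1$. We write $\hat S(s,\theta)=S(s,e^{-\mathbf i\theta})$ and $S_N(s)=S(s,Z)$. The following is assumed throughout.

**Assumption 1.** $p(0,\cdot)\not\equiv0$.

Without it, no Fourier mode is asymptotically stable.

Call the controller *semistable* if $p(s,z)\ne0$ for $\operatorname{Re}s>0$ and $|z|=1$. Otherwise, by continuity, every large ring is unstable already at $\Delta=0$. The mass error acts on the nominal loop as the input $-\Delta x^{(n)}$. Hence, for a semistable controller, the ring is unstable exactly when

$$\det(I+\Delta S_N(s))=0\quad\text{for some }s\text{ in the RHP}. \tag{3}$$

**Definition 1 (Mass tolerance).** The tolerance $\tau_N$ is the infimum of $\|\Delta\|<1$ over real diagonal $\Delta$ that make the ring of size $N$ unstable. If there is none, $\tau_N=1$.

### C. Waves and resonance

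The first lemma shows that slow modes travel with real speeds.

**Lemma 1.** *Let the controller be semistable, and let $s=0$ be a root of $p(\cdot,e^{-\mathbf i\varphi})$ of multiplicity $\nu$, with $\varphi$ real. At $\theta=\varphi+\kappa$, the $\nu$ small roots satisfy*

$$s_l(\kappa)=-\mathbf ic_l\kappa+O(\kappa^2),\qquad c_l\in\mathbb R.$$

*If the controller is directed, then all $c_l>0$, and $p\ne0$ for $\operatorname{Re}s>0$, $|z|\le1$.*

We call the distinct pairs $(\varphi_j,c_j)$ with $c_j\neq0$ *waves*. There are finitely many. Set

$$W_j(s,\theta)=\frac{s}{s+\mathbf ic_j(\theta-\varphi_j)},\qquad W=\max_j|W_j|,$$

where the real part of $\theta-\varphi_j$ is taken in $(-\pi,\pi]$.

**Lemma 2.** *A directed semistable controller has at least one of the following properties.*

*(a) For all large $N$, some common mass $1+O(1/N)$ makes the ring unstable.*

*(b) There are weights $\rho_j$ such that, whenever $|s|$, $|\operatorname{Im}\theta|$ and $|s|W$ are small enough,*

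$$\Big|\hat S-\sum_j\rho_jW_j\Big|\le C(1+|s|W^2). \tag{4}$$

*The weights with $\varphi_j=0$ are real, and two of them have opposite signs.*

The next lemma couples two such waves through the masses.

**Lemma 3.** *Consider a semistable controller, not necessarily directed. Give its waves weights $\rho_j$ such that those with $\varphi_j=0$ are real and include both signs. Among pairs at $\varphi=0$ of opposite sign, let waves $1,2$ maximize $|1/c_1-1/c_2|$, and put $\alpha=c_1/c_2$. Take a sequence of integers $N,k\ge1$, integers $k'$ and reals $\varepsilon>0$ with*

$$k/N\to0,\qquad \varepsilon k\to0,\qquad |k'/k-\alpha|=o(\varepsilon). \tag{5}$$

*Put $\omega=2\pi c_1k/N$ and $s(Y)=-\mathbf i\omega+\varepsilon|\omega|Y$. Suppose that, locally uniformly in $\operatorname{Re}Y>0$,*

$$\varepsilon\sup_{\theta\in\mathbb R}\Big|\hat S(s(Y),\theta)-\sum_j\rho_jW_j(s(Y),\theta)\Big|\to0. \tag{6}$$

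*Let $h=k'-k$ and $\bar\Delta=\operatorname{diag}(2\varepsilon\cos(2\pi hi/N))$. Then there is a circle $\Gamma$ in $\operatorname{Re}Y>0$ such that, along a subsequence, $\det(I+\bar\Delta S_N(s(Y)))$ has a zero inside $\Gamma$, and $\|(I+\bar\Delta S_N(s(Y)))^{-1}\|$ is uniformly bounded on a fixed neighborhood of $\Gamma$.*

At $s=s(Y)$ and real $\theta$ we have $W\le|s|/\operatorname{Re}s=O(1/\varepsilon)$. So in case (b), condition (6) follows from (4) as soon as

$$k/N=o(\varepsilon). \tag{7}$$

**Lemma 4.** *In case (b), under (5) and (7), every entry of $S_N(s(Y))$ is $O(1/(\varepsilon N))$, locally uniformly in $\operatorname{Re}Y>0$.*

Finally, for every real $\alpha$ there are integers $k=k_N\ge1$ and $k'=k_N'$ with

$$k=o(\sqrt N),\qquad |k'/k-\alpha|=o(N^{-1/2}). \tag{8}$$

This is clear for rational $\alpha$. Otherwise fix $b>0$. Dirichlet's theorem gives $k\le b\sqrt N$ with $|k\alpha-k'|\le1/(b\sqrt N)$. Irrationality forces $k\to\infty$, so eventually $|k'/k-\alpha|\le b/\sqrt N$. Now let $b\to0$ slowly.

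## III. Main Results

### A. Random masses

**Theorem 5.** *Consider a directed controller (2). Suppose that for every common mass in some neighborhood of $1$, no ring is unstable. Let the $\delta_i>-1$ be i.i.d., with a fixed bounded distribution of mean zero and variance $v>0$. Then*

$$\mathbb P(\text{the ring of size }N\text{ is unstable})\to1\qquad\text{as }N\to\infty.$$

*Proof.* The controller is semistable and property (a) of Lemma 2 fails, so (b) holds. We tilt the distribution towards a destabilizing pattern. We then show that the tilt is undetectable and that the remaining noise is harmless.

*Step 1: the patterns.* Take $k,k'$ from (8). Choose integers $T\to\infty$ with $T^2k=o(\sqrt N)$, and then $b\to\infty$ with $b\le T$ and $e^{2b^2/v}=o(T)$. Put

$$\varepsilon=b/\sqrt N,\qquad a_i^t=2\varepsilon\cos(2\pi thi/N),\qquad t=1,\dots,T.$$

For any choice of $t=t_N\le T$, the sequence $(N,tk,tk',\varepsilon)$ satisfies (5) and (7). For large $N$, the vectors $a^t$ are orthogonal, with squared norm $2b^2$.

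*Step 2: the tilt.* For large $N$, the function $g_t=\prod_i(1+a_i^t\delta_i/v)$ is a probability density with respect to $\mathbb P$. Under the resulting law $\mathbb Q_t$, the $\delta_i$ are independent with means $a_i^t$. Moreover,

$$\mathbb E\,g_tg_{t'}=\prod_i\big(1+a_i^ta_i^{t'}/v\big)\le\exp\big(\langle a^t,a^{t'}\rangle/v\big).$$

Hence $\mathbb E(T^{-1}\sum_tg_t-1)^2\le e^{2b^2/v}/T\to0$. So $\mathbb P$ is within $o(1)$ of the average of the $\mathbb Q_t$ in total variation. It suffices to prove that $\min_t\mathbb Q_t(\text{unstable})\to1$.

*Step 3: the noise.* Suppose that $\mathbb Q_t(\text{unstable})$ stays away from $1$ along some sequence of pairs $(N,t)$. Pass to the subsequence of Lemma 3, with $\bar\Delta=\operatorname{diag}(a^t)$. Write $\Delta=\bar\Delta+\Xi$. Under $\mathbb Q_t$, the diagonal entries $\xi_i$ of $\Xi$ are independent, centered and uniformly bounded. Near $\Gamma$,

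$$\det(I+\Delta S_N)=\det(I+\Xi\bar S)\det(I+\bar\Delta S_N),\qquad \bar S=S_N-S_N(I+\bar\Delta S_N)^{-1}\bar\Delta S_N.$$

By Lemma 4, the rows and columns of $S_N$ have Euclidean norm $O(1/(\varepsilon\sqrt N))$. Since $\|\bar\Delta\|\le2\varepsilon$, every entry of $\bar S$ is $O(1/(\varepsilon N))=O(1/(b\sqrt N))$.

Expand in principal minors:

$$\det(I+\Xi\bar S)=\sum_{\mathcal I}\det(\bar S_{\mathcal I})\prod_{i\in\mathcal I}\xi_i.$$

The terms are orthogonal in $L^2(\mathbb Q_t)$. Hadamard's inequality therefore gives

$$\mathbb E_{\mathbb Q_t}\big|\det(I+\Xi\bar S)-1\big|^2\le\sum_{r\ge1}\frac{N^r}{r!}\,r^r\Big(\frac{C}{b^2N}\Big)^r\le\sum_{r\ge1}\Big(\frac{eC}{b^2}\Big)^r\to0,$$

uniformly on a neighborhood of $\Gamma$. The determinant is analytic there, so the mean value inequality shows that $\sup_\Gamma|\det(I+\Xi\bar S)-1|\to0$ in probability. By Rouché's theorem, $\det(I+\Delta S_N)$ has a zero inside $\Gamma$ with probability tending to one. By (3), this is a contradiction. ∎

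### B. The optimal mass tolerance

The next theorem needs no hypothesis on common masses. Its positive part rests on the following lemma.

**Lemma 6.** *Let $L$ be a normal Laplacian with a simple zero eigenvalue. Let $P(s,\lambda)$ be a real polynomial, monic of degree $n$ in $s$, with $P(s,0)=s^n$ and $P(0,\lambda)=c\lambda^q$. Suppose it is Hurwitz in $s$ at each nonzero eigenvalue of $L$. Put $\Phi=P(\mathbf i\omega,\lambda)/(\mathbf i\omega)^n$, and suppose that for all eigenvalues $\lambda$ and all $\omega>0$,*

$$|\operatorname{Im}\Phi|\le C_0\,\omega\,(1+|\Phi|^2). \tag{9}$$

*For each $c_0>0$ there are $K_0,\delta_*>0$, depending only on $C_0$ and $c_0$, with the following property. If the closed loop $(s^n\Delta+P(s,L))X=0$ fails to achieve consensus and $\|\Delta\|\le\delta\le\delta_*$, then for some $\omega>0$ the set $\mathcal B$ of eigenvalues with $|\Phi|\le K_0\delta$ is nonempty, and neither $\operatorname{Im}\Phi\ge c_0\omega$ nor $\operatorname{Im}\Phi\le-c_0\omega$ holds throughout $\mathcal B$.*

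A number $\alpha$ is *badly approximable* if $|\alpha-k'/k|\ge c/k^2$ for some $c>0$ and all fractions $k'/k$. Every quadratic irrational is.

**Theorem 7.** *On directed rings:*

*(i) Every directed controller (2) has $\tau_N=o(N^{-1/2})$ and $\liminf_{N\to\infty}N^{2/3}\tau_N<\infty$.*

*(ii) Let $c_1,\dots,c_n>0$ have badly approximable pairwise ratios, for instance $c_j=((1+\sqrt5)/2)^j$. There is $c>0$ such that, for all $N$, serial consensus with $L_j=c_j(I-Z)$ achieves consensus whenever $\|\Delta\|\le cN^{-2/3}$.*

*Proof.* (i) If the controller is not semistable, or has property (a), then $\tau_N=O(1/N)$. So assume (b).

Suppose that $\tau_N>2b/\sqrt N$ for a fixed $b>0$ and infinitely many $N$. With $k,k'$ from (8) and $\varepsilon=b/\sqrt N$, conditions (5) and (7) hold. Lemma 3 then gives instability with $\|\bar\Delta\|\le2\varepsilon$, a contradiction.

Suppose next that $N^{2/3}\tau_N\to\infty$. Infinitely many $k$ admit a $k'$ with $|k'/k-\alpha|\le k^{-2}$. Take $N=k^3$ and $\varepsilon=\min(\tau_N/4,k^{-3/2})$. Then $\varepsilon k^2\to\infty$ and $\varepsilon k\to0$, so (5) and (7) hold. Lemma 3 again gives a contradiction.

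(ii) Apply Lemma 6 to $P=\prod_j(s+c_j\lambda)$. Then $\Phi=Q(y)$, where $Q(y)=\prod_j(1+c_jy)$ and $y=\lambda/(\mathbf i\omega)$. The eigenvalues $\lambda=1-e^{-\mathbf i\theta}$ satisfy $\operatorname{Re}\lambda=|\lambda|^2/2$, so

$$\operatorname{Im}y=-\omega|y|^2/2.$$

Since $Q$ has real coefficients, $|\operatorname{Im}\Phi|\le C\omega(1+|y|)^{n+1}$. This implies (9).

Suppose consensus fails with $\|\Delta\|\le\delta$, where $\delta$ is below a small constant. The roots of $Q$ are simple. Each element of $\mathcal B$ therefore has $y=-1/c_j+O(\delta)$ for some $j$, and

$$\operatorname{Im}\Phi=-\omega\Big(\frac{Q'(-1/c_j)}{2c_j^2}+O(\delta)\Big).$$

In particular $\omega=O(\delta)$. Choose $c_0=\min_j|Q'(-1/c_j)|/(4c_j^2)$. By Lemma 6, $\mathcal B$ contains modes $\theta,\theta'\in(-\pi,\pi]$ that belong to two different indices $j,l$.

From $\mathbf i\omega y=\lambda=\mathbf i\theta+O(\theta^2)$ we get $\theta=-\omega(1/c_j+O(\delta))$, and likewise for $\theta'$. Thus $\theta/\theta'=c_l/c_j+O(\delta)$. This is a fraction with denominator $N|\theta'|/2\pi=O(N\delta)$. Bad approximability gives $\delta\ge c'(N\delta)^{-2}$, that is, $\delta^3\ge c'N^{-2}$. ∎

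### C. Periodic controllers and platoons

A *periodic* directed controller is one of the form (2) for cells of a fixed number of consecutive agents, with $Z$ shifting by one cell. The agents of a cell may run different laws, and all measurements remain relative. Assumption 1 refers to the characteristic polynomial of a cell. The associated *platoon* consists of agents $1,\dots,N$, with the error states of all agents $i\le0$ held at zero.

**Corollary 8.** *For every periodic directed controller and every $\delta\in(0,1)$, there is a periodic sequence of masses with $|\delta_i|\le\delta$ that makes some ring unstable. With these masses, there is $c>0$ such that in every sufficiently long platoon, an initial state with entries bounded by $1$ produces a state entry of size at least $e^{cN}$. If no nominal ring is unstable, the same holds for a spacing error $x_i-x_{i-1}$.*

*Proof.* The proof of Theorem 7(i) uses only the following facts: $S=s^nd/p$ with real polynomials $d,p$; $p$ is monic in $s$ and satisfies Assumption 1; and $S(s,1)$ has a nonzero limit as $s\to0$. We reduce to this situation.

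For a cell, $S$ is a matrix with $S(s,1)\mathbf 1=\mathbf 1$. Let $D_0(\Delta)$ be the leading Laurent coefficient at $s=0$ of $D(s,\Delta)=\det(I+\Delta S(s,1))$. This nonzero polynomial vanishes at $\Delta=-I$, so it is not constant. Choose an agent $a$ and a diagonal $\Delta^0$ with $\|\Delta^0\|\le\delta/2$ at which $D_0\,\partial_aD_0\ne0$.

Apply $\Delta^0$ in every cell. This preserves Assumption 1. The transfer function from a force at $a$ to $x_a^{(n)}$ is now $[S(I+\Delta^0S)^{-1}]_{aa}$, which has the form $s^nd/p$. At $z=1$ it equals $\partial_a\log D$, with limit $\partial_aD_0/D_0\neq0$. Hence changing the masses of the agents $a$ by at most $\delta/2$ destabilizes some ring.

Repeat that ring along $\mathbb Z$. The generator $\mathcal A$ of the infinite chain is bounded on $\ell^\infty$ and has some finite bandwidth $q$. It has a periodic eigenvector $\psi$, with $\|\psi\|_\infty=1$ and eigenvalue $s_0$ in the RHP. The platoon generator $\mathcal A_N$ is a truncation of $\mathcal A$, and $(\mathcal A_N^r\psi)_i=(\mathcal A^r\psi)_i$ for $rq<i$. So for $i\ge N/2$,

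$$\big|(e^{t\mathcal A_N}\psi)_i-e^{s_0t}\psi_i\big|\le2\sum_{r\ge N/(2q)}\frac{(t\|\mathcal A\|_\infty)^r}{r!}.$$

At $t=bN$ with small $b>0$, the right side tends to zero. The real or imaginary part of $\psi$ is the required initial state.

If the positions in $\psi$ all vanished, $\psi$ would also be an unstable nominal eigenvector. Otherwise some position grows exponentially. Since $x_0=0$, so does one of the $N$ spacing errors. ∎

Thus the size-independent transient bounds of [3] do not survive any fixed worst-case mass tolerance on directed strings.

### D. The number of hops

Consider the unweighted graphs that have a spanning tree and degrees below a fixed bound large enough to admit rings. A *$q$-hop design* assigns to each graph a controller in which every agent filters relative states from at most $q$ hops away, without exchanging internal states. On rings we require the form (2). So $F,H$ are constant, and $G,J$ have exponents in $[0,q]$ on directed rings and in $[-q,q]$ on undirected ones.

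A design is *scalably stable* if on every graph it achieves consensus and is not unstable. It is *mass robust* if this persists for all real diagonal $\Delta$ with $\|\Delta\|\le\delta$, for one $\delta>0$ that is independent of the graph. It is *$\mathcal H_\infty$ robust* if the same holds for all $\Delta\in\mathcal{RH}_\infty$ with $\|\Delta\|_{\mathcal H_\infty}\le\delta$.

**Theorem 9.** *For $n\ge2$, the least $q$ for which such a design exists is as follows.*

| Graphs | Scalably stable | Mass robust | $\mathcal H_\infty$ robust |
|---|---|---|---|
| Undirected | $\lceil n/2\rceil$ | $n-1$ | $n$ |
| Directed | $n$ | none exists | none exists |

*Proof.* **Constructions.** Serial consensus is scalably stable with $n$ hops [1, Prop. 1 and Thm. 4]. For symmetric $L$, the loop $(sI+L)^n+s^n\Delta$ achieves consensus if $\|\Delta\|_{\mathcal H_\infty}<1$, by the small-gain argument of [1, Thm. 6].

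The polynomial $(s^2+\lambda s+\lambda)^{\lfloor n/2\rfloor}(s+\lambda)^{n\bmod2}$ is Hurwitz for $\lambda>0$. It has degree $\lceil n/2\rceil$ in $\lambda$, which gives the first undirected entry.

For the second, take $P=(s^2+\lambda s+\lambda)(s+\lambda)^{n-2}$. With $y=\lambda/\omega^2\ge0$,

$$\Phi=(1-y-\mathbf i\omega y)(1-\mathbf i\omega y)^{n-2},\qquad y\le1+|\Phi|.$$

If $\omega y\le1$, then $|\operatorname{Im}\Phi|\le C\omega y(1+y)$. Otherwise $|\operatorname{Im}\Phi|\le\omega y|\Phi|$. So (9) holds. On $\mathcal B$, both $1-y$ and $\omega y$ are $O(\delta)$, whence $\operatorname{Im}\Phi=-\omega(1+O(\delta))$. Lemma 6 with $c_0=1/2$ gives a tolerance that depends only on $n$.

**Lower bounds.** A scalably stable design is semistable. At $\varphi=0$ we have $\nu\ge n$, since $p(s,1)=s^nd(s)$. Let $w$ of the $\nu$ speeds there be nonzero. By Lemma 1, $p(0,\cdot)$ vanishes at $z=1$ to order at least $w+2(\nu-w)\ge n$.

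Since $d$ does not depend on $z$, the function $p(0,\cdot)$ has at most $q$ nonzero roots in the directed case and at most $2q$ in the undirected case. This proves the first column. Theorem 7 completes the second row.

Now take the undirected ring and $q\le n-1$. Then $w\ge2(n-q)\ge2$, and at every other $\varphi$ the multiplicity is at most $2q-n<n$. Put

$$R(\sigma)=\prod_{l=1}^w\frac{\sigma}{\sigma+\mathbf ic_l}.$$

We claim that, as $s\to0$ within any fixed cone $\operatorname{Re}s\ge b|s|$ with $b>0$,

$$\sup_{\theta\in(-\pi,\pi]}|\hat S(s,\theta)-R(s/\theta)|\to0. \tag{10}$$

All roots of $p$ are at distance at least $b|s|$ from $s$. By the multiplicity bound, both terms in (10) are therefore $O(|s|)$ away from $\theta=0$. Near $\theta=0$ we have $\hat S=e(s,\theta)\prod_{l=1}^\nu s/(s-s_l(\theta))$, with $e$ analytic, $e(s,0)=1$, and each factor bounded by $1/b$. For $|\theta|\le A|s|$, the difference tends to zero by Lemma 1. For $|\theta|\ge A|s|$, both terms are $O(1/A)$. Letting $A\to\infty$ proves (10).

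The function $R$ has a pole on the imaginary axis. By (10) with $\theta=2\pi/N$, the value $\hat S(s_0,\theta)$ is arbitrarily large at suitable points with $0<\operatorname{Re}s_0\le|\operatorname{Im}s_0|$. There are real $a_1,a_2=O(1/|\hat S|)$ such that $a_1+a_2|s_0|/(s+|s_0|)$ equals $-1/\hat S(s_0,\theta)$ at $s=s_0$. Taking this multiple of $I$ as $\Delta(s)$ creates a pole at $s_0$. So $\mathcal H_\infty$ robustness requires $q\ge n$.

Finally let $q\le n-2$, so that $w\ge4$. If $R$ has a multiple pole, it takes arbitrarily large real values in the RHP. By (10) and Hurwitz's theorem, so does $\hat S(\cdot,2\pi/N)$ as $N$ grows. Arbitrarily small common mass errors then destabilize.

Otherwise $R=\sum_j\rho_j\sigma/(\sigma+\mathbf ic_j)$, with nonzero real weights $\rho_j=\prod_{l\ne j}c_j/(c_j-c_l)$. From $R''(0)=0$ we get $\sum_j\rho_j/c_j^2=0$, so both signs occur. Take $k\to\infty$ with $|k'/k-\alpha|\le k^{-2}$, and $\varepsilon=k^{-3/2}$. If $N$ grows fast enough with $k$, then (5) holds and (10) gives (6). Lemma 3 gives instability with $\|\Delta\|\to0$. So mass robustness requires $q\ge n-1$. ∎

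### E. Robustness that survives on directed graphs

Serial consensus with distinct gains does tolerate small errors that vanish at zero frequency.

**Proposition 10.** *Fix distinct $c_1,\dots,c_n>0$ and $a>0$. There is $b>0$ with the following property. Let $L$ be any Laplacian with a spanning tree and diagonal entries at most $a$. Let $\Delta\in\mathcal{RH}_\infty$ be diagonal, with $|\Delta_{ii}(s)|\le b|s|/(1+|s|)$ for $\operatorname{Re}s\ge0$. Then serial consensus with $L_j=c_jL$ achieves consensus.*

*Proof.* Partial fractions give $\mathcal S:=s^n\prod_j(sI+c_jL)^{-1}=\sum_j\rho_js(sI+c_jL)^{-1}$. The matrix $I-L/a$ is stochastic. So for $s\neq0$ with $\operatorname{Re}s\ge0$, a Neumann series gives

$$\|s(sI+c_jL)^{-1}\|_\infty\le\frac{|s|}{|s+c_ja|-c_ja}\le1+\frac{2c_ja}{|s|}.$$

For small $b$ we get $\|\Delta\mathcal S\|_\infty\le1/2$ there, so $(I+\Delta\mathcal S)^{-1}\in\mathcal{RH}_\infty$. The closed loop is $\prod_j(sI+c_jL)X=(I+\Delta\mathcal S)^{-1}U_{\rm ref}$. This is nominal serial consensus with an input in $\mathcal{RH}_\infty$, which achieves consensus by [1, Thm. 4]. ∎

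*Remark 1.* Suppose each agent measures its own $x_i^{(n)}$ exactly. Let $v_i$ be its serial consensus command, and apply $u_i=v_i+\int(v_i-x_i^{(n)})\,dt$. This turns the mass error $\delta_i$ into $\delta_is/(s+1)$. By Proposition 10, one absolute measurement restores a size-independent tolerance.

## IV. Examples

### A. Second-order serial consensus on the directed ring

*Equal gains.* With $(sI+L)^2$ and a common mass $m>1$, the poles are $-\lambda(1\pm\mathbf i\sqrt{m-1})/m$. The ring is unstable once $m-1>\tan^2(\pi/N)$, so $\tau_N=O(N^{-2})$.

*Gains $1$ and $2$.* System (1) with a common mass $m\le9/8$ still factors into first-order consensus systems, so Theorem 5 applies. Its weights are $\rho_1=-1$ and $\rho_2=2$. Take $k=2$ and $k'=1$ in Lemma 3. For $1/N\ll\varepsilon\ll1$, the masses $1+2\varepsilon\cos(2\pi i/N)$ create a pole at

$$s=\frac{4\pi}{N}\big(-\mathbf i+\sqrt2\,\varepsilon+o(\varepsilon)\big).$$

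Hence $\tau_N=O(N^{-1})$.

*Gains $1$ and $(1+\sqrt5)/2$.* The two waves now avoid close resonance at long wavelengths. Theorem 7 gives $\tau_N\ge cN^{-2/3}$, and no directed controller (2) has a better exponent.

### B. Fourth-order consensus on undirected graphs

The closed loop $(s^2I+sL+L)^2$ is scalably stable with two hops, but no two-hop design is mass robust. The loop $(s^2I+sL+L)(sI+L)^2$ is mass robust with three hops. For $\mathcal H_\infty$ robustness, the four hops of serial consensus are necessary.

## V. Conclusion

Among fixed linear laws that treat the agents of a ring alike, serial consensus is optimal in several respects. Without exchange of internal states, its $n$ hops are necessary for stability on directed graphs and for $\mathcal H_\infty$ robustness on undirected ones. With suitable gains it also has the best tolerance exponent on directed rings. That tolerance nevertheless vanishes for every such law.

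The results are asymptotic and give no explicit critical network size. They do not cover adaptive or nonlinear laws, gains tuned to $N$, or aperiodic agent-specific gains.

## Appendix

*Proof of Lemma 1.* Each small root has a convergent Puiseux expansion $\sum_{\gamma>0}a_\gamma\kappa^\gamma$, which is nonzero by Assumption 1. Every determination $\kappa=re^{\mathbf i\pi t}$, with small $r>0$ and $t\in\mathbb Z$, gives a root at a real wave number. Its real part is therefore nonpositive.

Go through the exponents $\gamma<2$ in increasing order. If the earlier terms are imaginary for all $t$, then $\operatorname{Re}(a_\gamma e^{\mathbf i\pi t\gamma})\le0$ for all $t$. This sequence is periodic with mean zero, so it vanishes. Hence $a_\gamma=0$ for $\gamma\ne1$, and $a_1$ is imaginary.

Let the controller be directed. By the argument principle, the number of zeros of $p(s,\cdot)$ in the unit disc is constant over the RHP. It is zero for large $s$, because $p$ is monic in $s$. Hence $\operatorname{Re}s_l(\kappa)\le0$ also for $\operatorname{Im}\kappa<0$. This excludes a leading exponent $\gamma\ge2$, so $c_l\ne0$. Taking $\kappa=-\mathbf ir$ gives $c_l>0$. ∎

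*Proof of Lemma 2.* We use an elementary fact. A nonzero rational function with a zero of order at least two at $0$ or $\infty$ takes a nonzero real value in the RHP. Indeed, its argument varies by more than $\pi$ along small or large half circles.

Fix $\varphi$ as in Lemma 1. By Weierstrass preparation, near $(s,\kappa)=(0,0)$,

$$\hat S=\frac{s^nf(s,\kappa)}{\prod_{l=1}^\nu(s-s_l(\kappa))},$$

with $f$ analytic and not identically zero. Let $\mu$ be the total order of vanishing of $s^nf$.

*First degeneracy.* Suppose $\mu<\nu$. As $\kappa\downarrow0$, the function $\kappa^{\nu-\mu}\hat S(\kappa\sigma,\varphi+\kappa)$ converges, locally uniformly in the RHP, to a nonzero rational function with a zero of order at least $n$ at $\sigma=0$. By the fact above and Hurwitz's theorem, $\hat S(\cdot,\varphi+\kappa)$ takes a real value of size at least $c/\kappa$ in the RHP. Every ring has a mode with $0<\kappa\le2\pi/N$. The common error $\delta_i=-1/\hat S$ then gives (a).

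So assume $\mu\ge\nu$. Fix a wave $j$ at $\varphi$, and let its speed occur $a$ times in Lemma 1. Substitute $s=\kappa(y-\mathbf ic_j)$ and cancel $\kappa^\nu$. Near $(y,\kappa)=(0,0)$, Weierstrass preparation gives

$$\hat S=\frac{g(y,\kappa)}{\prod_{l=1}^a(y-y_l(\kappa))},\qquad y_l(\kappa)=O(\kappa),$$

with analytic numerator and denominator. Let $b$ be the total order of $g$.

*Second degeneracy.* Suppose $b\le a-2$. Put $y=\kappa Y$, so that $\operatorname{Re}s=\kappa^2\operatorname{Re}Y$. As $\kappa\downarrow0$, the function $\kappa^{a-b}\hat S$ converges to a nonzero polynomial in $Y$ of degree at most $b$, divided by one of degree $a$. This limit has a zero of order at least two at $\infty$. Property (a) follows as before.

*The remaining case.* Suppose that neither degeneracy occurs at any wave. Then $b\ge a-1$. For small $y$ and small $\kappa/y$, and some constant $A$,

$$\hat S=A/y+O(1+|\kappa|/|y|^2).$$

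Here $W_j=1-\mathbf ic_j/y$, and $|\kappa|$ is comparable to $|s|$. The other $W_l$ are bounded. This proves (4) for small $y$, with $\rho_j=\mathbf iA/c_j$.

Elsewhere near $(0,\varphi)$, every factor $|s-s_l(\kappa)|$ is at least $c(|s|+|\kappa|)$, so $\hat S$ and all $W_l$ are bounded. Away from these finitely many points, and in a thin enough strip, $p$ is bounded away from zero and $\hat S=O(|s|^n)$. This proves (4).

At $\varphi=0$, let $R(\sigma)=\lim_{\kappa\to0}\hat S(\kappa\sigma,\kappa)$. This rational function vanishes to order at least $n$ at $0$. Also $R(\infty)$ is the coefficient of $s^\nu$ in $s^nf$, which equals $\lim_{s\to0}S(s,1)\ne0$. By (4), Liouville's theorem and $R(0)=0$,

$$R(\sigma)=\sum_{\varphi_j=0}\frac{\rho_j\sigma}{\sigma+\mathbf ic_j}.$$

Since $\hat S$ is real for real $s$ and imaginary $\theta$, the function $R$ is real on the imaginary axis. So these weights are real, and they are not all zero. Finally, $R'(0)=0$ gives $\sum_{\varphi_j=0}\rho_j/c_j=0$. All speeds are positive, so both signs occur. ∎

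*Proof of Lemma 3.* Discard the waves of weight zero. At the mode $\theta=2\pi\ell/N$,

$$\varepsilon W_j=\frac{-\mathbf i\operatorname{sgn}\omega+\varepsilon Y}{Y+\mathbf iy},\qquad y=\frac{c_j(\theta-\varphi_j)-\omega}{\varepsilon|\omega|}.$$

The values of $y$ are spaced by $|c_j/c_1|/(\varepsilon k)\to\infty$. Let $\ell_j$ minimize $|y|$. Pass to a subsequence along which these values of $y$ converge to limits $y_j\in[-\infty,\infty]$, and each relation $\ell_j-\ell_l\equiv h\pmod N$ always holds or always fails.

Call $j$ *active* if $y_j$ is finite. An active mode has $\theta-\varphi_j=(\omega/c_j)(1+O(\varepsilon))$, so active modes are eventually distinct. Waves $1$ and $2$ are active, with $\ell_1=k$, $\ell_2=k'$ and $y_1=y_2=0$.

By (6), in the Fourier basis $\varepsilon S_N=D(Y)+o(1)$ in norm. Here $D$ is diagonal, with entry $-\mathbf i\operatorname{sgn}(\omega)\rho_j/(Y+\mathbf iy_j)$ at each active $\ell_j$ and zeros elsewhere. In the same basis $\bar\Delta=\varepsilon A$, where $A$ is the adjacency matrix of the relation $\ell\sim\ell\pm h$.

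Thus $\det(I+AD(Y))$ is a fixed rational function. It is a product over the connected components of the active modes. Each factor is analytic in the RHP and tends to $1$ at infinity.

Consider the component of $k$ and $k'$. It is a path of modes $\ell_j=k+th$ with bounded integers $t$. Since $k/N$ and $h/N$ tend to zero, its waves have $\varphi_j=0$. Dividing by $k$ and taking limits gives $c_1/c_j=1+t(\alpha-1)$. Therefore $\ell_j/k-c_1/c_j=t(k'/k-\alpha)=o(\varepsilon)$, and so $y_j=0$.

By the maximality of $|1/c_1-1/c_2|$, nonadjacent vertices of this path have weights of equal sign. With four or more vertices, this would force all signs to agree. So the path has two or three vertices, with alternating signs. Its factor is

$$1-\beta^2/Y^2,\qquad \beta^2=-\sum_{\text{edges }\{j,l\}}\rho_j\rho_l>0.$$

Let $\Gamma$ be a small circle around $\beta>0$ that avoids the zeros of $\det(I+AD)$. The matrix $I+AD$ is block triangular with respect to the active modes, and $\|A\|\le2$. Its inverse is therefore uniformly bounded near $\Gamma$. Far enough along the subsequence, the same holds on the whole segment from $I+AD$ to $I+\bar\Delta S_N$. By the argument principle, the two determinants have the same number of zeros inside $\Gamma$. ∎

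*Proof of Lemma 4.* By Lemma 1, $S(s,z)=\sum_{r\ge0}f_rz^r$ on the closed unit disc, where

$$f_r=\frac1{2\pi}\int_{-\pi}^{\pi}\hat S(s,\theta)e^{\mathbf ir\theta}\,d\theta.$$

Move the periodic contour to $\operatorname{Im}\theta=\theta_0$, with $\theta_0>0$ small and fixed. There $\hat S=O(|s|^n)$.

The discs $|\theta-\varphi_j-\mathbf is/c_j|<\operatorname{Re}s/(2c_j)$ are eventually disjoint and lie between the two contours. Outside them $W=O(1/\varepsilon)$, so (4) and (7) give $\hat S=O(1/\varepsilon)$. In particular, all poles between the contours lie in these discs.

Their boundaries have length $O(\varepsilon|s|)$ and satisfy $\operatorname{Im}\theta\ge c\varepsilon|s|$. Hence $|f_r|\le C|s|e^{-c\varepsilon|s|r}$. An entry of $S_N$ has the form $\sum_{t\ge0}f_{r+tN}$, so it is at most $C|s|/(1-e^{-c\varepsilon|s|N})$. This is $O(1/(\varepsilon N))$, because $\varepsilon|s|N=O(\varepsilon k)\to0$. ∎

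*Proof of Lemma 6.* Take $\delta_*<1$ and $t\in[0,1]$. Let the columns of $V$ be a basis of $\mathbf 1^\perp$, which is the range of $L$. Up to a constant factor,

$$\det\big(ts^n\Delta+P(s,L)\big)=s^n\det\big[(I+t\Delta)\mathbf 1,\ (ts^n\Delta+P(s,L))V\big].$$

The last determinant is nonzero at $s=0$, since $\mathbf 1^T(I+t\Delta)\mathbf 1>0$. So the origin is always a root of multiplicity exactly $n$, and it accounts for the common polynomial motions. At $t=0$ all other roots have negative real part. If consensus fails at $t=1$, then by continuity some $t$ has a root $\mathbf i\omega$ with $\omega>0$.

Take a unit vector $x$ with $\Phi(L)x=-t\Delta x$. Let $\pi_\lambda$ be the squared norms of its projections on the eigenspaces of $L$. Since $L$ is normal and $\Delta$ is real and diagonal,

$$\sum\pi_\lambda=1,\qquad\sum\pi_\lambda|\Phi|^2\le\delta^2,\qquad\sum\pi_\lambda\operatorname{Im}\Phi=0.$$

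The weight outside $\mathcal B$ is at most $K_0^{-2}$, so $\mathcal B$ is nonempty for $K_0>1$. If either one-sided bound held throughout $\mathcal B$, then (9) would give

$$c_0\,\omega\,(1-K_0^{-2})\le C_0\,\omega\,(K_0^{-2}+\delta^2).$$

This is false when $K_0$ is large and $\delta_*$ is small. ∎
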